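# Mercer's Theorem on General Domains: A Direct Proof from One Extremal Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $k$ be a measurable kernel whose reproducing kernel Hilbert space $H$ is compactly embedded into $L_2(\nu)$. Steinwart and Scovel proved that $k$ equals its eigenfunction series everywhere if and only if the embedding is injective. Earlier proofs diagonalize the integral operator of $k$ and then carry the result over to $H$. We prove the theorem in its original generality by solving one extremal problem inside $H$. Only elementary Hilbert space geometry is used, and the spectral representation of the integral operator is obtained as a consequence. We also prove the accompanying criterion for embeddings into $L_\infty(\nu)$ without liftings, and for arbitrary measures.

**Keywords** Reproducing kernel Hilbert spaces · Mercer's theorem · Doubly orthogonal systems · Interpolation spaces

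**Mathematics Subject Classification** 46E22 · 47B34 · 47A70 · 46B70

## 1 Introduction

A reproducing kernel Hilbert space (RKHS) of square integrable functions carries two geometries, its own and that of $L_2(\nu)$. Mercer's theorem provides coordinates adapted to both. For this reason it is a basic tool in the study of stochastic processes and learning algorithms, see, e.g., [8, 15].

To fix ideas, let $k$ be a continuous kernel on a compact metric space $X$, and let $\nu$ be a finite Borel measure with full support. Writing $[f]_\sim$ for the $\nu$-equivalence class of a function $f$, consider the integral operator

$$T_ku:=\Big[\int_X k(\,\cdot\,,x')u(x')\,d\nu(x')\Big]_\sim,\qquad u\in L_2(\nu). \tag{1}$$

There are numbers $\mu_i>0$ and an orthonormal system (ONS) $(u_i)_{i\in I}$ in $L_2(\nu)$ such that

$$T_ku=\sum_{i\in I}\mu_i\langle u,u_i\rangle_{L_2(\nu)}\,u_i,\qquad u\in L_2(\nu). \tag{2}$$

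Mercer's theorem, which goes back to [10], asserts that the continuous representatives $e_i$ of the $u_i$ satisfy

$$k(x,x')=\sum_{i\in I}\mu_ie_i(x)e_i(x'),\qquad x,x'\in X. \tag{3}$$

Steinwart and Scovel [16] removed the topology from this statement. They allow any measure space and any measurable kernel whose RKHS $H$ is compactly embedded into $L_2(\nu)$. Their main theorem [16, Theorem 3.1] says that (3) holds exactly when the embedding is injective, and exactly when $(\sqrt{\mu_i}e_i)_{i\in I}$ is an orthonormal basis (ONB) of $H$. Our aim is a simpler proof of this theorem, including the existence of the $\mu_i$ and $e_i$.

Let us first look at the available arguments. The proof in [16] draws on ten auxiliary results. These include the spectral theorem, a comparison of the operators $B^*B$ and $BB^*$, and the construction of a second RKHS from the series (3). The shortest route we know is that of De Vito, Umanità, and Villa [7, Theorem 4.1], which is written for continuous kernels but carries over. It expands $k(\cdot,x)$ in the basis supplied by the singular value decomposition of the embedding. Related operator-theoretic proofs are given in [4, 9].

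The singular value decomposition, however, already contains the essential point, namely that the $e_i$ span the orthogonal complement of the null space of the embedding. Written out in full, this route has three stages. One factorizes $T_k$ to see that it is compact, positive, and self-adjoint. One then proves the spectral theorem, usually by an extremal argument. Finally, one moves the eigenvectors to $H$ and determines their span by comparing ranges and null spaces.

We apply the extremal argument directly to the two norms on $H$. It then yields the span of the $e_i$ at once, so that neither the factorization nor the comparison of ranges and null spaces is needed. The outcome is as follows:

- If $P$ is the orthogonal projection of $H$ onto its subspace of functions vanishing $\nu$-almost everywhere, then
$$k(\cdot,x)=\sum_{i\in I}\mu_ie_i(x)e_i+Pk(\cdot,x),\qquad x\in X. \tag{4}$$
Integrating (4) against $u$ gives (2), and evaluating it at $x'$ gives the main theorem.
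- The Mercer representations in [16] for non-injective embeddings can also be read off from (4).
- The criterion [16, Theorem 5.3] for embeddings into $L_\infty(\nu)$, proved there with the lifting theorem and the Banach–Steinhaus theorem, follows from the density of $\mathbb Q^n$ in $\mathbb R^n$. The measure need not be $\sigma$-finite or complete.

The individual ideas are not new. The extremal construction of eigenvectors is due to Hilbert and Riesz, see [12, Chap. VI]. Its use for two norms on one function space underlies Bergman's doubly orthogonal functions [2, 6], and double orthogonality is also familiar in kernel approximation [14]. The remainder in (4) is the kernel of the null space of the embedding, which appears in [16, proof of Corollary 3.2] and in [11]. Our contribution is an arrangement that makes most of the usual apparatus unnecessary. The gain concerns the complete proof: if the singular value decomposition is taken for granted, the remaining steps in [7] are as short as ours.

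Section 2 constructs the eigenfunctions, Sect. 3 contains the main theorem, and Sect. 4 treats powers of $H$. The proofs are collected in Sect. 5. None of them uses a result of [16].

## 2 Eigensystems of Compactly Embedded RKHSs

In this section, we define eigenfunctions in terms of the two inner products on $H$ and then identify them with those considered in [16].

We fix a measurable space $X$, an arbitrary measure $\nu$ on $X$, and a measurable kernel $k:X\times X\to\mathbb R$ with RKHS $H$, see [1]. Thus $k_x:=k(\cdot,x)$ belongs to $H$, and $f(x)=\langle f,k_x\rangle_H$ for all $f\in H$ and $x\in X$. In particular, convergence in $H$ implies pointwise convergence.

Our only standing assumption is that $H$ is *compactly embedded* into $L_2(\nu)$, meaning that
$$I_k:H\to L_2(\nu),\qquad f\mapsto[f]_\sim,$$
is well defined and compact. We write $H_0:=\ker I_k$, and $P$ denotes the orthogonal projection of $H$ onto $H_0$. For square integrable functions and for their classes, we abbreviate $\langle f,g\rangle_2:=\int fg\,d\nu$ and $\|f\|_2^2:=\langle f,f\rangle_2$.

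**Definition 2.1** (Eigensystems) A possibly empty family $(\mu_i,e_i)_{i\in I}$ in $(0,\infty)\times H$ is an *eigensystem* if $([e_i]_\sim)_{i\in I}$ is an ONS in $L_2(\nu)$ and
$$\langle f,e_i\rangle_2=\mu_i\langle f,e_i\rangle_H,\qquad f\in H,\ i\in I. \tag{5}$$
It is *maximal* if no further pair can be added to it.

Maximal eigensystems exist by Zorn's lemma, because the union of a chain of eigensystems is an eigensystem. Taking $f=e_j$ in (5) shows that $(\sqrt{\mu_i}e_i)_{i\in I}$ is an ONS in $H$. Taking $f=k_x$ gives
$$\int_Xk(x,x')e_i(x')\,d\nu(x')=\mu_ie_i(x),\qquad x\in X, \tag{6}$$
which explains the name. The substance of the main theorem lies in the next lemma.

**Lemma 2.2** (Completeness of maximal eigensystems) *Let $(\mu_i,e_i)_{i\in I}$ be a maximal eigensystem. Then $(\sqrt{\mu_i}e_i)_{i\in I}$ is an ONB of $H_0^\perp$. Consequently,*
$$f=\sum_{i\in I}\mu_i\langle f,e_i\rangle_H\,e_i+Pf,\qquad f\in H, \tag{7}$$
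*with unconditional convergence in $H$. In particular, (4) holds.*

The following lemma shows that maximal eigensystems are exactly the families of [16, Lemma 2.12]. It therefore also proves that those families exist.

**Lemma 2.3** (Eigensystems and the integral operator) *The following statements hold:*

(i) *Every maximal eigensystem is at most countable and can be enumerated so that $\mu_1\ge\mu_2\ge\cdots$, with $\mu_i\to0$ if $I$ is infinite. Moreover, (1) defines an operator on $L_2(\nu)$, and (2) holds with $u_i=[e_i]_\sim$.*

(ii) *Conversely, let (2) hold for an ONS $(u_i)_{i\in I}$ and numbers $\mu_i>0$. Then there is exactly one family $(e_i)_{i\in I}\subset H$ such that $[e_i]_\sim=u_i$ and $(\sqrt{\mu_i}e_i)_{i\in I}$ is an ONS in $H$. For this family, $(\mu_i,e_i)_{i\in I}$ is a maximal eigensystem.*

## 3 Mercer Representations

We can now state the main theorem. It is [16, Theorem 3.1], together with a condition on the diagonal that the proof provides at no extra cost.

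**Theorem 3.1** (Pointwise Mercer representation) *Let $(\mu_i)_{i\in I}\subset(0,\infty)$ and $(e_i)_{i\in I}\subset H$ be such that $([e_i]_\sim)_{i\in I}$ is an ONS in $L_2(\nu)$, $(\sqrt{\mu_i}e_i)_{i\in I}$ is an ONS in $H$, and (2) holds with $u_i=[e_i]_\sim$. Then $([e_i]_\sim)_{i\in I}$ is an ONB of $L_2(\nu)$ if and only if $[H]_\sim:=I_kH$ is dense in $L_2(\nu)$. Furthermore, the series in (3) converges absolutely for all $x,x'\in X$, and the following conditions are equivalent:*

(i) *$(\sqrt{\mu_i}e_i)_{i\in I}$ is an ONB of $H$.*

(ii) *$I_k$ is injective.*

(iii) *The representation (3) holds for all $x,x'\in X$.*

(iv) *The representation (3) holds whenever $x=x'$.*

From now on, we fix such a family and enumerate it as in Lemma 2.3. To describe what remains true without injectivity, we denote the right-hand side of (3) by $k_\nu(x,x')$ and consider the measurable set
$$Z:=\{x\in X: k_\nu(x,x)=k(x,x)\}.$$
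The next result contains the representations of [16, Corollary 3.2, Theorem 3.3, and Corollary 3.5].

**Corollary 3.2** (Mercer representations without injectivity) *The following statements hold:*

(i) *$H_\nu:=H_0^\perp$ is a separable RKHS with kernel $k_\nu$, and $[H_\nu]_\sim=[H]_\sim$. For every $x\in X$, we have $k(x,\cdot)=k_\nu(x,\cdot)$ $\nu$-almost everywhere.*

(ii) *$Z$ is the set of common zeros of the functions in $H_0$. For $x\in Z$, we have $k_x=\sum_{i\in I}\mu_ie_i(x)e_i$, unconditionally in $H$ and uniformly on every set on which $x'\mapsto k(x',x')$ is bounded.*

(iii) *If $H$ is separable, then $\nu(X\setminus Z)=0$.*

(iv) *Let $\nu$ be a Borel measure on a Hausdorff space $X$. If $k$ is continuous, or bounded and separately continuous, then $\operatorname{supp}\nu\subset Z$. If $k$ is continuous, then (3) holds uniformly on $A\times A$ for every compact $A\subset\operatorname{supp}\nu$.*

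By (i), every section of the measurable set $\{k\ne k_\nu\}$ is a zero set. Hence (3) holds $\nu\otimes\nu$-almost everywhere. If $\nu$ is not $\sigma$-finite, this is to be understood in the sense of iterated integration, as in the proof of [16, Corollary 3.2].

## 4 Powers of RKHSs and Their Boundedness

In this section, we turn to the two results on fractional powers that [16] derives from Mercer representations. For $\beta>0$ and $u_i:=[e_i]_\sim$, let $[H]_\sim^\beta$ be the space of all $u=\sum_{i\in I}b_iu_i\in L_2(\nu)$ with
$$\|u\|_{[H]_\sim^\beta}^2:=\sum_{i\in I}\mu_i^{-\beta}b_i^2<\infty .$$
By Lemma 2.2, $[H]^1_\sim$ is the space $[H]_\sim$ with its quotient norm. It is immediate from the definition that the operator
$$T_k^{\beta/2}u:=\sum_{i\in I}\mu_i^{\beta/2}\langle u,u_i\rangle_2\,u_i$$
maps the closed unit ball of $L_2(\nu)$ onto that of $[H]_\sim^\beta$.

For $0<\beta<1$, the real interpolation space $[L_2(\nu),[H]_\sim]_{\beta,2}$ consists of all $u\in L_2(\nu)$ for which
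$$\|u\|_{\beta,2}^2:=\int_0^\infty K(u,t)^2\,t^{-2\beta-1}\,dt<\infty,\qquad K(u,t):=\inf_{h\in[H]_\sim}\big(\|u-h\|_2+t\|h\|_{[H]_\sim}\big).$$
The first result is [16, Theorem 4.6]. We include it to identify the spaces $[H]^\beta_\sim$. Its proof is the standard computation for Hilbert couples, see, e.g., [5], and we claim no novelty for it.

**Theorem 4.1** (Powers are interpolation spaces) *For $0<\beta<1$, we have*
$$\operatorname{ran}T_k^{\beta/2}=[H]_\sim^\beta=[L_2(\nu),[H]_\sim]_{\beta,2}.$$
*With $c_\beta^2:=\int_0^\infty s^{1-2\beta}(1+s^2)^{-1}ds$, every $u$ in this space satisfies*
$$c_\beta\|u\|_{[H]_\sim^\beta}\le\|u\|_{\beta,2}\le\sqrt2\,c_\beta\|u\|_{[H]_\sim^\beta}.$$

The second result is [16, Theorem 5.3] without its assumptions of $\sigma$-finiteness and completeness. For $0<\beta<1$, the equivalence of (i) and (ii) with the same constant is also contained in [3, Theorem 3.4], either for $\sigma$-finite $\nu$ and bounded $k$ or under topological assumptions.

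**Theorem 4.2** (Bounded powers) *For $\beta>0$ and $\kappa\ge0$, the following conditions are equivalent:*

(i) *$\|u\|_{L_\infty(\nu)}\le\kappa\|u\|_{[H]_\sim^\beta}$ for all $u\in[H]_\sim^\beta$.*

(ii) *$\sum_{i\in I}\mu_i^\beta e_i^2(x)\le\kappa^2$ for $\nu$-almost all $x\in X$.*

(iii) *$\|T_k^{\beta/2}u\|_{L_\infty(\nu)}\le\kappa\|u\|_2$ for all $u\in L_2(\nu)$.*

*If $\beta\le1$, they imply*
$$\|u\|_{L_\infty(\nu)}\le\kappa\,\|u\|_{[H]_\sim}^\beta\|u\|_2^{1-\beta},\qquad u\in[H]_\sim. \tag{8}$$
*If $\nu$ is finite, they imply $\sum_{i\in I}\mu_i^\beta\le\kappa^2\nu(X)$. Finally, if $\nu$ is finite and $\beta\le 1$, then (8) alone implies $\mu_n^\beta\le\kappa^2\nu(X)/n$ for all $n\in I$, and hence $\sum_{i\in I}\mu_i^{\beta+\varepsilon}<\infty$ for all $\varepsilon>0$.*

## 5 Proofs

There is one subsection for each of Sects. 2 to 4. The main theorem requires only the first three proofs.

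### 5.1 Proofs Related to Eigensystems

*Proof of Lemma 2.2* Let $V$ be the orthogonal complement of $\{e_i:i\in I\}$ in $H$. By (5),
$$V=\{f\in H:\langle f,e_i\rangle_2=0\text{ for all }i\in I\}\supset H_0 .$$
We must show that $V=H_0$. Suppose not. Then
$$\mu:=\sup\{\|f\|_2^2: f\in V,\ \|f\|_H=1\}$$
lies in $(0,\infty)$. The symmetric bilinear form
$$q(f,g):=\mu\langle f,g\rangle_H-\langle f,g\rangle_2$$
is continuous on $H$ and positive semidefinite on $V$. Choose $g_n\in V$ with $\|g_n\|_H=1$ and $q(g_n,g_n)\to0$. Since $I_k$ is compact, we may assume that $([g_n]_\sim)$ converges in $L_2(\nu)$. As $m,n\to\infty$, we then have
$$\begin{aligned}\mu\|g_n-g_m\|_H^2&=q(g_n-g_m,g_n-g_m)+\|g_n-g_m\|_2^2\\&\le2q(g_n,g_n)+2q(g_m,g_m)+\|g_n-g_m\|_2^2\to0 .\end{aligned}$$
Thus $(g_n)$ converges in $H$ to some $g\in V$ with $\|g\|_H=1$ and $q(g,g)=0$. In particular, $\|g\|_2^2=\mu$.

The Cauchy–Schwarz inequality for $q$ on $V$ gives $q(f,g)=0$ for all $f\in V$. We also have $q(e_i,g)=0$, because $g$ is orthogonal to $e_i$ in both inner products. Since $V$ and the $e_i$ span a dense subspace of $H$, it follows that $q(f,g)=0$ for all $f\in H$. Hence the pair $(\mu,\mu^{-1/2}g)$ satisfies (5) and can be added to the eigensystem, which contradicts maximality.

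So $V=H_0$, and the ONS $(\sqrt{\mu_i}e_i)_{i\in I}$ is an ONB of $V^\perp=H_0^\perp$. Expanding $f-Pf$ in this basis gives (7), and (4) is the case $f=k_x$. □

*Proof of Lemma 2.3* (i) The vectors $I_k(\sqrt{\mu_i}e_i)$ lie in a compact subset of $L_2(\nu)$, and their mutual distances are $\sqrt{\mu_i+\mu_j}$. For each $\varepsilon>0$, only finitely many $i$ can therefore satisfy $\mu_i>\varepsilon$. This yields the enumeration.

Now let $u\in L_2(\nu)$. The functional $\langle u,\cdot\,\rangle_2$ is continuous on $H$ and vanishes on $H_0$. Applying it to (4) gives
$$\int_Xk(x,x')u(x')\,d\nu(x')=\sum_{i\in I}\mu_i\langle u,e_i\rangle_2\,e_i(x),\qquad x\in X.$$
The numbers $\sqrt{\mu_i}\langle u,e_i\rangle_2$ are square summable by Bessel's inequality, so $\sum_i\mu_i\langle u,e_i\rangle_2e_i$ converges in $H$. Its sum is thus the function on the left, and applying $I_k$ gives (2).

(ii) The Riesz representation theorem provides $e_i\in H$ with $\langle f,u_i\rangle_2=\mu_i\langle f,e_i\rangle_H$ for all $f\in H$. Taking $f=k_x$ shows that $\mu_i[e_i]_\sim=T_ku_i=\mu_iu_i$. Hence $[e_i]_\sim=u_i$, and $(\mu_i,e_i)_{i\in I}$ is an eigensystem. If a pair $(\mu,e)$ could be added to it, then (6) and (2) would give $\mu[e]_\sim=T_k[e]_\sim=0$, which is impossible.

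Any other representative of $u_i$ in $H$ has the form $e_i+g$ with $0\ne g\in H_0$. By (5), $g$ is orthogonal to $e_i$ in $H$, so $\|\sqrt{\mu_i}(e_i+g)\|_H>1$. This proves uniqueness. □

### 5.2 Proofs Related to Mercer Representations

*Proof of Theorem 3.1* By Lemma 2.3(ii), the given family is a maximal eigensystem, so Lemma 2.2 applies.

Applying $I_k$ to (7) shows that $[H]_\sim$ lies in the closed span of the $[e_i]_\sim$. Since each $[e_i]_\sim$ belongs to $[H]_\sim$, this closed span equals the closure of $[H]_\sim$. This proves the first assertion.

Pythagoras' theorem applied to (4) gives
$$k(x,x)=\sum_{i\in I}\mu_ie_i^2(x)+\|Pk_x\|_H^2,\qquad x\in X. \tag{9}$$
In particular, the series in (3) converges absolutely by the Cauchy–Schwarz inequality.

(i) ⇔ (ii) By Lemma 2.2, both conditions say that $H_0=\{0\}$.

(ii) ⇒ (iii) Here $P=0$, so it suffices to evaluate (4) at $x'$.

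(iii) ⇒ (iv) This is trivial.

(iv) ⇒ (ii) By (9), we have $Pk_x=0$ for all $x\in X$. Every $f\in H_0$ therefore satisfies $f(x)=\langle f,k_x\rangle_H=\langle f,Pk_x\rangle_H=0$ for all $x\in X$. □

*Proof of Corollary 3.2* (i) By (4), $k_\nu(\cdot,x)=k_x-Pk_x$ is the projection of $k_x$ onto $H_\nu$, so it represents evaluation at $x$ on $H_\nu$. It differs from $k_x$ by an element of $H_0$, which vanishes almost everywhere. The space $H_\nu$ has an at most countable ONB, and $H=H_\nu\oplus H_0$ gives $[H]_\sim=[H_\nu]_\sim$.

(ii) By (9), we have $x\in Z$ if and only if $Pk_x=0$, that is, if and only if $f(x)=\langle f,k_x\rangle_H=0$ for all $f\in H_0$. The expansion is then (4). Uniform convergence follows from $|f(x')|\le\|f\|_H\sqrt{k(x',x')}$.

(iii) Let $D$ be a countable dense subset of $H_0$. By (ii) and the continuity of point evaluations, $X\setminus Z=\bigcup_{f\in D}\{f\neq0\}$, and this is a zero set.

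(iv) In both cases, every $f\in H$ is continuous. In the first case, this holds because $x\mapsto k_x$ is continuous. In the second, $f$ is a uniform limit of linear combinations of the $k_x$. For $f\in H_0$, the set $\{f\ne0\}$ is thus an open zero set, so it does not meet $\operatorname{supp}\nu$. Now (ii) gives $\operatorname{supp}\nu\subset Z$.

If $k$ is continuous, Dini's theorem shows that $\sum_i\mu_ie_i^2(x)$ converges to $k(x,x)$ uniformly on $A$. The Cauchy–Schwarz inequality, applied to the tails of (3), then gives uniform convergence on $A\times A$. □

### 5.3 Proofs Related to Powers of RKHSs

*Proof of Theorem 4.1* The first equality was noted in Sect. 4. For the second, write $u\in L_2(\nu)$ as $u=v+\sum_ib_iu_i$ with $v$ orthogonal to all $u_i$, and set
$$Q(t):=\inf_{h\in[H]_\sim}\big(\|u-h\|_2^2+t^2\|h\|_{[H]_\sim}^2\big).$$
Then $Q(t)\le K(u,t)^2\le2Q(t)$. For $h=\sum_ih_iu_i$, the expression to be minimized is
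$$\|v\|_2^2+\sum_{i\in I}\big((b_i-h_i)^2+t^2h_i^2/\mu_i\big).$$
The $i$th summand is smallest at $h_i=\mu_ib_i/(\mu_i+t^2)$. These values define an element of $[H]_\sim$, since $h_i^2/\mu_i\le b_i^2/t^2$. Hence
$$Q(t)=\|v\|_2^2+\sum_{i\in I}\frac{t^2b_i^2}{\mu_i+t^2}.$$
If $v\ne0$, the integral $\int_0^\infty Q(t)t^{-2\beta-1}dt$ is infinite. If $v=0$, monotone convergence and the substitutions $t=\sqrt{\mu_i}\,s$ show that it equals $c_\beta^2\sum_i\mu_i^{-\beta}b_i^2$. The remaining assertions follow. □

In place of liftings, we use the following observation. It is taken from the usual proof of Grothendieck's theorem on closed subspaces of $L_p$ contained in $L_\infty$, see [13, Theorem 5.2].

**Lemma 5.1** *Let $g_1,\dots,g_n:X\to\mathbb R$ be measurable, let $c\ge0$, and let $|\cdot|$ denote the Euclidean norm. Suppose that, for each $a\in\mathbb R^n$, we have $|\sum_ia_ig_i|\le c|a|$ almost everywhere. Then $\sum_ig_i^2\le c^2$ almost everywhere.*

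*Proof* There is a single zero set outside of which the assumed inequality holds for all $a\in\mathbb Q^n$. At each $x$ outside this set, it extends by continuity to all $a\in\mathbb R^n$. Now take $a_i=g_i(x)$. □

*Proof of Theorem 4.2* (i) ⇔ (iii) This holds because $T_k^{\beta/2}$ maps the closed unit ball of $L_2(\nu)$ onto that of $[H]^\beta_\sim$.

(i) ⇒ (ii) For each $n\in I$, apply Lemma 5.1 to $g_i=\mu_i^{\beta/2}e_i$, $i\le n$, with $c=\kappa$. Outside the union of the resulting zero sets, all partial sums in (ii) are at most $\kappa^2$.

(ii) ⇒ (i) Let $u=\sum_ib_iu_i\in[H]^\beta_\sim$. By the Cauchy–Schwarz inequality, the partial sums of $\sum_ib_ie_i$ are bounded in modulus by $\kappa\|u\|_{[H]_\sim^\beta}$ almost everywhere. They converge to $u$ in $L_2(\nu)$, so a subsequence converges almost everywhere, and $u$ obeys the same bound.

For $\beta\le1$, inequality (8) follows from (i) and Hölder's inequality
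$$\sum_{i\in I}\mu_i^{-\beta}b_i^2\le\Big(\sum_{i\in I}\mu_i^{-1}b_i^2\Big)^\beta\Big(\sum_{i\in I}b_i^2\Big)^{1-\beta}.$$

Now let $\nu$ be finite. Integrating (ii) gives $\sum_i\mu_i^\beta\le\kappa^2\nu(X)$. Finally, assume only (8), and fix $n\in I$. For $u=\sum_{i\le n}a_iu_i$, we have $\|u\|_2=|a|$ and $\|u\|_{[H]_\sim}\le\mu_n^{-1/2}|a|$. Thus $\|u\|_{L_\infty(\nu)}\le\kappa\mu_n^{-\beta/2}|a|$, and Lemma 5.1 yields $\sum_{i\le n}e_i^2\le\kappa^2\mu_n^{-\beta}$ almost everywhere. Integrating gives $n\le\kappa^2\mu_n^{-\beta}\nu(X)$. □
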